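# Covert Cycle Stealing with General Service Times and Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Willie sends a Poisson stream of jobs to a first-in first-out server and records their arrival and departure times. Alice wants to run her own jobs on this server without being noticed. We determine, up to a constant factor, how many jobs she can run with a prescribed probability over $n$ busy periods when she may use any causal policy. The two service time distributions must have finite means and satisfy regularity conditions that hold for phase-type, gamma, Weibull, lognormal and Pareto laws.

The answer is $\sqrt{n/\Lambda_n}$, where $\Lambda_n$ is the value of an explicit quadratic program. For the families just listed it reduces to $s_n\sqrt{n/I_n}$, where $s_n^2$ is a truncated second moment and $I_n$ is a truncated form of Fisher information. The square root law can therefore fail in both directions. For Pareto jobs with tail indices $\alpha>1$ (Willie) and $\beta>1$ (Alice) there are five phases: $n^{1/\alpha}$, $\sqrt{n\log n}$, $\sqrt n$, $\sqrt{n/\log n}$ and $n^{\beta/\alpha}$. The first two require unbounded batches.

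For exponential jobs, we also show that Alice can steal polynomially many jobs even if Willie sees whether the server is busy, and we find the exponent, which depends on the load.

**Keywords:** Cycle stealing; Covert communication; Queue; Heavy tails.

## 1 Introduction

Willie has been promised the exclusive use of a first-in first-out (FIFO) server. Alice also has access to it and would like to run her own jobs. These cannot be interrupted, so they sometimes delay Willie, who tests his timing records for her presence. How many jobs can she run before he finds out?

Jiang, Nain and Towsley [1] posed this question. They studied the policy that inserts one job, with a small probability, at the end of each of Willie's busy periods. For exponential service times with rates $\mu_1$ (Willie) and $\mu_2$ (Alice), its covert throughput over $n$ busy periods has order $\sqrt n$, $\sqrt{n/\log n}$ or $n^{\mu_2/\mu_1}$, according as $\mu_1$ is below, equal to or above $2\mu_2$. They conjectured that these orders persist for much broader classes of policies, that the transition extends to other distributions, and that batches do not help.

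We solve the problem up to constant factors for all causal policies and for all pairs of finite-mean distributions satisfying two regularity conditions, (C1) and (C2) below. Throughput means the number of jobs that Alice obtains with a prescribed probability. One quadratic program gives the throughput, an order-optimal policy for Alice, and a detector for Willie that works against every policy.

Under an additional tail condition, met by the usual families, the throughput has the closed form
$$s_n\sqrt{n/I_n}.$$
Here $I_n$ measures how far a single Alice job protrudes into the tail of Willie's distribution. Its divergence causes the transition found in [1]. The factor $s_n$ diverges exactly when Willie's service times have infinite variance, a regime suggested by measurements of process lifetimes [2]. Alice then beats the square root law by disguising a large batch as one of Willie's large jobs. If his jobs are Pareto with index $\alpha\in(1,2)$, she obtains order $n^{1/\alpha}$ jobs, whereas bounded batches give only order $\sqrt n$.

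We also treat a variant set aside in [1], in which Willie sees whether the server is busy. For exponential service times and load $\rho$, the throughput is then $n^{\zeta+o(1)}$, where
$$\frac1\zeta=\max\Big(2,\frac{\mu_1}{\mu_2}\Big)+\frac{\log(1/\rho)}{\log(1+\rho)}.\tag{1}$$

Section 2 reviews earlier work. Sections 3 and 4 describe the model and Alice's policy. The results are stated in Section 5, prepared in Section 6 and proved in Sections 7–9. Section 10 concludes.

We write $\bar G=1-G$, $z^+=\max(z,0)$ and $a\wedge b=\min(a,b)$, and $*$ denotes convolution. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on the fixed parameters, and not on $n$ or on the policy. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Statements involving $n$ hold for all large $n$.

## 2 Related work

The square root law for covert communication is due to Bash, Goeckel and Towsley [3]. It has been studied for general additive noise [4] and for packet insertion into renewal streams [5].

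The closest work to ours is [1]. Besides the exponential transition, it gives a Fisher information condition under which order $\sqrt n$ is achievable for other distributions, and converses for certain batch policies with exponential jobs. Yardi and Bodas [6, 7] and Sahithi, Yardi and Ravi [8] consider an M/M/1 queue in which the extra jobs form a Poisson stream and Willie receives summary statistics. They obtain square root laws, with exact constants in [8]. All of these cycle stealing results fix a parametric family of policies.

Willie's task resembles sparse mixture detection [9, 10], where counts of threshold exceedances are standard statistics. Arias-Castro and Ying [11] showed that such counts can be suboptimal under power laws, since a concentrated alternative is better found by scanning. In our problem Alice chooses the alternative adaptively. We show that she can smooth it enough to make exceedance counts order-optimal.

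Our converse uses two classical ideas. One is to test against a least favorable point of a convex set of alternatives, as in [12]. The other is the stopping argument behind Lenglart's inequality [13]. The reconstructed service times and the reduction to the first job of each busy period come from [1].

## 3 Model and Background

We use the model of [1].

1. Willie's jobs arrive as a Poisson process of rate $\lambda$. Their sizes $X_1,X_2,\dots$ are iid with distribution $G_1$ and mean $1/\mu_1$, and $\rho=\lambda/\mu_1<1$.
2. Alice's jobs, in order of insertion, have iid positive sizes $B_1,B_2,\dots$ with distribution $G_2$ and finite mean $1/\mu_2$. The arrival process and the two size sequences are independent.
3. The server starts empty and is FIFO and non-preemptive. A job inserted at the instant of a Willie arrival queues behind that arrival.
4. Alice's policy is *causal*. Her insertion times are stopping times for the history formed by a private random seed and the arrivals and departures of both parties. She inserts finitely many jobs in any bounded interval and does not know job sizes in advance.
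5. Willie sees only his own arrival times $A_i$ and departure times $D_i$.

Put $A_0=D_0=0$. Willie's data are equivalent to his arrival times and the *reconstructed service times*
$$S_i=D_i-\max(A_i,D_{i-1}).$$
A *Willie busy period* (W-BP) is a maximal interval during which he has a job in the system. Let $M_n\le\infty$ be the number of his jobs in the first $n$ W-BPs, which he observes. Let $N$ be the number of Alice's jobs completed by the end of the $n$th W-BP. By FIFO, these are the jobs inserted before $A_{M_n}$.

Under $H_0$ Alice is absent, and under $H_1$ she follows her policy, which may depend on $n$. Let $T_V$ be the total variation distance between the two laws of Willie's observation. The smallest possible sum of his two error probabilities is $1-T_V$.

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. The **covert throughput** is
$$T_n=\sup\{t:\text{ some causal policy has }T_V\le\epsilon\text{ and }\mathbb P(N\ge t)\ge1-\delta\}.$$
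The mean of $N$, used in [1], is unsuitable for arbitrary policies, because Alice could insert any number of jobs with probability $\epsilon$ and otherwise do nothing. For a fixed integer $b\ge1$, we write $T_n^{(b)}$ for the throughput of policies that never have more than $b$ Alice jobs in the system.

We use the squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For $n$ iid observations with density $p$ or $q$, we have $T_V^2\le nH^2(p,q)$. Pointwise,
$$(\sqrt p-\sqrt q)^2\le\min\{(p-q)^2/q,\ |p-q|\}.\tag{2}$$

For $j\ge1$ let $x_j=\inf\{x:\bar G_1(x)\le2^{-j}\}$. Our regularity conditions are that, for some $\kappa\ge1$ and $\ell>0$, the following hold.

**(C1)** $G_1$ has unbounded support and a density $g_1$. We have $G_1\le\kappa g_1$ on $(0,x_1]$, and $\sup g_1\le\kappa\inf g_1$ on each interval $[x_j,x_{j+1}]$.

**(C2)** $\mathbb P(y<B_1\le y+\ell)\le\kappa\,\mathbb P(x<B_1\le x+\ell)$ whenever $y\ge x\ge0$.

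The last part of (C1) says that the hazard rate changes by a bounded factor while the tail halves. Condition (C1) holds for phase-type, gamma, Weibull, lognormal and Pareto laws. Condition (C2) holds, with $\ell$ large, for every bounded distribution and every distribution with an eventually nonincreasing density.

Some regularity is needed. If Willie's sizes are integers and Alice's have a density, a single delayed job reveals her.

## 4 Delayed-Batch Policy

Let $\pi=(\pi_k)_{k\ge1}$ be nonnegative and finitely supported, with $|\pi|=\sum_k\pi_k\le1$. Under the *Delayed-Batch* policy DB($\pi$), Alice does the following independently at time $0$ and at the end of each W-BP.

- With probability $\pi_k$ she selects the scale $k$ and draws a batch size uniformly from $\{1,\dots,k\}$. With probability $1-|\pi|$ she does nothing.
- Having drawn a batch size, she waits for an exponential time of rate $\lambda$. She then inserts the batch, unless a Willie job has arrived in the meantime.

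The random wait and the random batch size spread out the delay that Willie experiences.

To measure the effect of a batch, let $X\sim G_1$, let $V$ be exponential with rate $\lambda$, and take both independent of each other and of the $B_l$. Put
$$\Sigma_k=B_1+\dots+B_k,\qquad R_k=(\Sigma_k-V)^+,\qquad\Delta_k(x)=\mathbb P(X\le x<X+R_k).$$
If $k$ jobs enter an empty system, the next Willie job is delayed by $R_k$. The probability that its reconstructed service time exceeds $x$ then rises by $\Delta_k(x)$.

Let $J=\lceil\log_2n\rceil$ and $k_n=\lceil x_J\rceil$. Thus $k_n$ is the scale of the largest job that Willie expects to see. We regard $\Delta_k$ as the vector $(\Delta_k(x_j))_{j\le J}$, and equip $\mathbb R^J$ with
$$\langle d,e\rangle=\sum_{j=1}^J2^jd_je_j,\qquad\|d\|^2=\langle d,d\rangle.$$

## 5 Main Results

Define
$$\Lambda_n=\min\Big\{\Big\|\sum_{k=1}^{k_n}w_k\frac{\Delta_k}{k}\Big\|^2:\ w_k\ge0,\ \sum_{k=1}^{k_n}w_k=1\Big\},\tag{3}$$
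$$I_n=\|\Delta_1\|^2,\qquad s_n^2=\mathbb E[(X\wedge x_J)^2].$$
The quantity $I_n$ plays the role of the Fisher information in [1], truncated at tail probability $1/n$. The quantity $\Lambda_n$ is its analogue for the best mixture of batch sizes, normalized per job.

**Theorem 5.1 (Covert throughput over all causal policies).** *Assume (C1) and (C2). Then*
$$T_n\asymp\sqrt{n/\Lambda_n},\qquad\text{and}\qquad T_n^{(b)}\asymp\sqrt{n/I_n}\quad\text{for each fixed }b.$$
*In both cases the lower bound is attained by a Delayed-Batch policy, and the upper bound is enforced by a detector that does not depend on Alice's policy.*

The next result solves the program (3).

**Theorem 5.2 (Closed form).** *Assume (C1), (C2) and one of the following.*

*(a) The density $g_1$ is eventually nonincreasing and $\liminf_{x\to\infty}xg_1(x)/\bar G_1(x)>2$.*

*(b) The tail $\bar G_1$ is regularly varying with index $-\alpha$, where $1\le\alpha\le2$. If $\alpha=2$, then $B_1$ has a finite moment of some order greater than one.*

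*Then*
$$T_n\asymp s_n\sqrt{n/I_n}.$$
*In case (a) $s_n\asymp1$, and in case (b) $I_n\asymp1$.*

Under these hypotheses, $T_n\asymp\sqrt n$ if and only if $\mathbb E X^2<\infty$ and $\sup_nI_n<\infty$. Moreover $T_n/T_n^{(b)}\asymp s_n$. Hence unbounded batches improve the order of the throughput if and only if Willie's service times have infinite variance.

**Corollary 5.3 (Phase diagrams).**

*(i) If $G_1$ and $G_2$ are Pareto with tail indices $\alpha>1$ and $\beta>1$, then*
$$T_n\asymp\begin{cases}n^{1/\alpha},&\alpha<2,\\ \sqrt{n\log n},&\alpha=2,\\ \sqrt n,&2<\alpha<2\beta,\\ \sqrt{n/\log n},&\alpha=2\beta,\\ n^{\beta/\alpha},&\alpha>2\beta.\end{cases}$$

*(ii) If each $G_i$ is gamma or phase-type, with $\bar G_i(x)\asymp x^{a_i-1}e^{-\nu_ix}$ for large $x$, then*
$$T_n\asymp\begin{cases}\sqrt n,&\nu_1<2\nu_2,\\ \sqrt n,&\nu_1=2\nu_2,\ a_1>2a_2,\\ \sqrt{n/\log\log n},&\nu_1=2\nu_2,\ a_1=2a_2,\\ \sqrt n\,(\log n)^{a_1/2-a_2},&\nu_1=2\nu_2,\ a_1<2a_2,\\ n^{\nu_2/\nu_1}(\log n)^{1-a_2+(a_1-1)\nu_2/\nu_1},&\nu_1>2\nu_2.\end{cases}$$

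*(iii) If $G_1=G_2$ is Weibull with shape $p>1$, then $T_n=n^{\min(1/2,\,2^{1-p})+o(1)}$.*

*(iv) If $G_1$ is exponential and $G_2$ is Pareto with index $\beta>1$, then $T_n\asymp(\log n)^\beta$.*

The computations are in Appendix C. With throughput defined as in Section 3, part (ii) confirms the conjectures of [1] on broader classes of policies and distributions. It also shows that the transition is located by the tail decay rates, not by the means. Part (iii) shows that the square root law can fail even when the two parties have the same job size distribution.

Suppose now that Willie also sees whether the server is busy. As observed in [1], Alice is then caught whenever one of her jobs is the last of a busy period, and she cannot rule this out. She can, however, make it unlikely by inserting only behind long queues.

**Theorem 5.4 (Observable server state).** *Let $G_1$ and $G_2$ be exponential, and suppose that Willie also observes at all times whether the server is busy. Then the covert throughput over all causal policies is $n^{\zeta+o(1)}$, with $\zeta$ given by (1).*

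## 6 Preliminary results

Assume (C1) and (C2). The interval $[x_j,x_{j+1}]$ has $G_1$-mass $2^{-j-1}$, and $g_1$ varies by at most a factor $\kappa^2$ over two consecutive intervals. Consecutive intervals therefore have comparable lengths, so for some $\kappa_0$,
$$x_{j+1}\le\kappa_0x_j\qquad(j\ge1).\tag{4}$$
Also $x_j\to\infty$, each $\Delta_1(x_j)$ is positive, and $\Delta_k(x)$ is nondecreasing in $k$. Since $\sum_{j\le J}2^j\le4n$, putting all the weight in (3) on $1$ or on $k_n$ gives
$$0<\Lambda_n\le\min(I_n,\ 4n/k_n^2).\tag{5}$$

The first lemma reduces an arbitrary policy to batches. Call $[A_{i-1},A_i)$ *slot $i$*. Among the jobs that Alice inserts in slot $i$, let $L_i$ count those that start service before $A_i$, and let $K_i$ count the others. Then
$$N=\sum_{i\le M_n}(L_i+K_i).$$
Write $S_i=X_i+W_i$, where $W_i\ge0$. Let $\mathcal F_i$ be generated by Alice's seed, by $(A_l,X_l)_{l\le i}$, and by the number and sizes of her jobs inserted before $A_i$. The variables $L_i$, $K_i$ and $W_i$ are $\mathcal F_i$-measurable.

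**Lemma 6.1.** *For every causal policy, the following hold conditionally on $\mathcal F_{i-1}$.*

*(a) $X_i$ has law $G_1$ and is independent of $W_i$.*

*(b) Given also $K_i=k$, the variable $W_i$ is stochastically at least $\Sigma_k$.*

*(c) If $\psi$ is bounded and nondecreasing with $\psi(0)=0$, then $\mathbb E[\psi(W_i)\mid\mathcal F_{i-1}]\ge\mathbb E[L_i\mid\mathcal F_{i-1}]\,\mathbb E\psi(R_1)$.*

The second lemma expresses the smoothing produced by a random batch size. For $w\ge0$ define the nonincreasing function
$$u_k(w)=\sup_{y\ge w}\frac1k\sum_{i=1}^k\mathbb P(y<\Sigma_i\le y+\ell).$$

**Lemma 6.2.** *Uniformly in $k\ge1$ and $x\ge0$, we have $\int_x^\infty u_k(w)\,dw\lesssim\mathbb P(R_k>x)$.*

These lemmas are proved in Appendices A and B. We now derive a covertness criterion. Put $\Delta_\pi=\sum_k\pi_k\Delta_k$.

**Lemma 6.3.** *There is $\eta_0>0$ such that every nonnegative, finitely supported $\pi$ with $\|\Delta_\pi\|\le\eta_0/\sqrt n$ satisfies $|\pi|\le1$, and DB($\pi$) has $T_V\le\epsilon$.*

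*Proof.* Since $\Delta_\pi(x_1)\ge|\pi|\Delta_1(x_1)$, we have
$$|\pi|\lesssim\|\Delta_\pi\|.\tag{6}$$
This gives the first claim for small $\eta_0$.

Under DB($\pi$) the system is empty at the end of each W-BP. The cycles, each an idle period of Willie followed by a W-BP, are therefore iid. Let $V$ be the length of the idle period and $Y$ the first reconstructed service time in a cycle. Given $(V,Y)$, the rest of the cycle has the same law under both hypotheses. The law of $V$ is also the same under both. Hence
$$T_V^2\le n\,\mathbb E\,H^2(p_V,g_1),\tag{7}$$
where $p_v$ is the density of $Y$ given $V=v$ under $H_1$.

Let $Z$ be the total size of the planned batch, with $Z=0$ if there is none, and let $\tau$ be Alice's waiting time. Given $V=v$, the delay is $(Z-v+\tau)^+\mathbf 1\{\tau<v\}$. The density of $\tau$ is at most $\lambda$, so the delay has on $(0,\infty)$ a density
$$r_v(w)\le\lambda\,\mathbb P(w<Z\le w+v)\le\lambda(1+v/\ell)\,u(w),\qquad u=\sum_k\pi_ku_k.$$
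The function $u$ is nonincreasing and at most $|\pi|$, and $\int u\lesssim|\pi|$ by Lemma 6.2. Put $f=u*g_1$. From $p_v=(1-\int r_v)g_1+r_v*g_1$ we get
$$|p_v-g_1|\lesssim(1+v)\,(|\pi|g_1+f).\tag{8}$$
Applying Lemma 6.2 separately on $\{X>x\}$ and $\{X\le x\}$ gives
$$\int_x^\infty f=\mathbb E\int_{(x-X)^+}^\infty u\ \lesssim\ |\pi|\bar G_1(x)+\Delta_\pi(x).\tag{9}$$

We next bound $f$ pointwise. For $y\le x_2$, condition (C1) gives $f(y)\le|\pi|G_1(y)\lesssim|\pi|g_1(y)$. For $y\in[x_{j+1},x_{j+2}]$ and $x\in[x_j,x_{j+1}]$, the monotonicity of $u$ gives
$$f(y)\le\int_0^xg_1(z)u(x-z)\,dz+\int_x^yg_1(z)u(y-z)\,dz\le f(x)+\kappa^2g_1(y)\int u.$$
Average this over $x\in[x_j,x_{j+1}]$, an interval of length at least $2^{-j-1}/(\kappa^2g_1(y))$. By (9),
$$f(y)\lesssim g_1(y)\,\big(|\pi|+2^j\Delta_\pi(x_j)\big).$$

Now use the first bound in (2) for $y\le x_{J+2}$ and the second for $y>x_{J+2}$. By (8) and (9),
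$$H^2(p_v,g_1)\lesssim(1+v)^2\Big(|\pi|^2+\sum_{j\le J}2^j\Delta_\pi(x_j)^2+\frac{|\pi|}n+\Delta_\pi(x_J)\Big).$$
Since $\Delta_\pi(x_J)\le\|\Delta_\pi\|/\sqrt n$, (6) and (7) yield
$$T_V^2\lesssim n\|\Delta_\pi\|^2+\sqrt n\,\|\Delta_\pi\|\le\eta_0^2+\eta_0.$$
It remains to take $\eta_0$ small. ∎

## 7 Proof of Theorem 5.1

Let $d=\sum_kw_k\Delta_k/k$ attain the minimum in (3). Write $\Lambda=\Lambda_n=\|d\|^2$ and $t_n=\sqrt{n/\Lambda}$.

### 7.1 Converse

**The statistic.** The vector $d$ is the point of a convex set nearest to the origin, so $\langle d,\Delta_k/k\rangle\ge\|d\|^2$ for $k\le k_n$. By monotonicity in $k$,
$$\langle d,\Delta_k\rangle\ge\Lambda\,(k\wedge k_n)\qquad(k\ge1).\tag{10}$$
Define the nondecreasing function
$$\varphi(s)=\sum_{j\le J}2^jd_j\mathbf 1\{s>x_j\}.$$
By Cauchy–Schwarz, $0\le\varphi\le2\sqrt{n\Lambda}$. Moreover,
$$\mathbb E\varphi(X)^2=\sum_{i,j\le J}2^{-|i-j|/2}\,(2^{i/2}d_i)(2^{j/2}d_j)\le6\Lambda.\tag{11}$$

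Put $\psi(w)=\mathbb E[\varphi(X+w)-\varphi(X)]$, so that $\mathbb E\psi(R_k)=\langle d,\Delta_k\rangle$. Put also $\xi_i=\varphi(S_i)-\varphi(X_i)\ge0$. By Lemma 6.1(a), $\xi_i$ and $\psi(W_i)$ have the same conditional mean given $\mathcal F_{i-1}$.

Parts (b) and (c) of that lemma, together with (10) and $\Sigma_k\ge R_k$, give two lower bounds on this mean. Their average is
$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]\ge\frac\Lambda2\,\mathbb E[L_i+(K_i\wedge k_n)\mid\mathcal F_{i-1}].\tag{12}$$

**The detector.** Fix $\eta>0$ with $6\eta<1-\epsilon-\delta$, and let $m=\lceil n/((1-\rho)\eta)\rceil$. Choose an integer $r$ and a number $a$, independent of $n$, such that $m2^{-J-r}\le\eta$ and $6m/(a^2n)\le\eta$. Willie raises an alarm if

- $M_n>m$; or
- $S_i>x_{J+r}$ for some $i\le M_n\wedge m$; or
- $\sum_{l\le i}\big(\varphi(S_l)-\mathbb E\varphi(X)\big)>a\sqrt{n\Lambda}$ for some $i\le M_n\wedge m$.

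By (11) and Kolmogorov's inequality, the event
$$E_1=\Big\{\max_{i\le m}\Big|\sum_{l\le i}\big(\varphi(X_l)-\mathbb E\varphi(X)\big)\Big|>a\sqrt{n\Lambda}\Big\}$$
has probability at most $\eta$ under either hypothesis. Under $H_0$ we have $S_i=X_i$ and $\mathbb E M_n=n/(1-\rho)$. The false alarm probability is therefore at most $3\eta$.

**Behavior under an arbitrary policy.** Let $\tau$ be the first $i$ with $\sum_{l\le i}\xi_l>2a\sqrt{n\Lambda}$, or $m$ if that is smaller. If there is no alarm and $E_1$ fails, then $M_n\le\tau$.

We have $\{\tau\ge i\}\in\mathcal F_{i-1}$ and $\xi_i\le2\sqrt{n\Lambda}$. Hence (12) gives
$$\mathbb E\sum_{i\le\tau}\big(L_i+(K_i\wedge k_n)\big)\le\frac2\Lambda\,\mathbb E\sum_{i\le\tau}\xi_i\le4(a+1)t_n.$$
Let $E_2$ be the event that the sum on the left exceeds $4(a+1)t_n/\eta$. Then $\mathbb P(E_2)\le\eta$.

It remains to exclude very large batches. By the weak law of large numbers, there is an integer $c_1\ge1$ such that $\mathbb P(\Sigma_{c_1k}\le\kappa_0^rk)\le\eta$ for all $k\ge1$. By (4), $x_{J+r}\le\kappa_0^rk_n$. Let $\iota$ be the first $i$ with $K_i>c_1k_n$, and let
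$$E_3=\{\iota<\infty,\ S_\iota\le x_{J+r}\}.$$
Applying Lemma 6.1(b) on each event $\{\iota=i\}$ gives $\mathbb P(E_3)\le\eta$.

Suppose there is no alarm and none of $E_1,E_2,E_3$ occurs. Then $K_i\le c_1k_n$ for all $i\le M_n$, so
$$N\le c_1\sum_{i\le\tau}\big(L_i+(K_i\wedge k_n)\big)\le Ct_n,\qquad C=4c_1(a+1)/\eta.$$
A policy with $\mathbb P(N>Ct_n)\ge1-\delta$ thus triggers the alarm with probability at least $1-\delta-3\eta$. It has $T_V\ge1-\delta-6\eta>\epsilon$. This proves $T_n\le Ct_n$.

### 7.2 Achievability

Suppose $\pi$ is supported on $\{1,\dots,k^*\}$, and put $t=n\sum_kk\pi_k$. Under DB($\pi$) a planned batch is inserted with probability $1/2$. So $N$ is a sum of $n$ iid variables in $[0,k^*]$, with $\mathbb E N\ge t/4$ and $\operatorname{Var}N\le k^*\,\mathbb E N$. By Chebyshev's inequality,
$$t\ge16k^*/\delta\quad\Longrightarrow\quad\mathbb P(N\ge t/8)\ge1-\delta.\tag{13}$$

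**Case $\eta_0t_n\ge16k_n/\delta$.** Take $\pi_k=\eta_0w_k/(k\sqrt{n\Lambda})$. Then $\|\Delta_\pi\|=\eta_0/\sqrt n$ and $t=\eta_0t_n$. Lemma 6.3 and (13) give $T_n\ge\eta_0t_n/8$.

**Case $\eta_0t_n<16k_n/\delta$.** It suffices to show $T_n\gtrsim k_n$. Let $k=\lceil\theta k_n\rceil$ for a constant $\theta\in(0,1)$, and fix an integer $r\ge1$. For $J-r<j\le J$ and large $n$, Markov's inequality and (4) give
$$\Delta_k(x_j)\le\frac{1/\mu_1+k/\mu_2}{x_{J-r}}\le C'\kappa_0^r\theta,$$
where $C'$ does not depend on $r$ or $\theta$. Bounding the other coordinates by $1$, we obtain
$$\|\Delta_k\|^2\le4n\big(2^{-r}+(C'\kappa_0^r\theta)^2\big).$$
Choose $r$ large and then $\theta$ small, so that $\|\Delta_k\|\le\eta_0\delta\sqrt n/16$. Let $\pi$ have mass $16/(\delta n)$ at $k$ and no other mass. Lemma 6.3 and (13) give $T_n\ge2k/\delta\gtrsim k_n$.

### 7.3 Bounded batches

Repeat Section 7.1 with $d=\Delta_1$ and $\Lambda=I_n$. Inequalities (10) and (12) then hold with $1$ in place of $k_n$. Since $K_i\le b$, we have $K_i\le b(K_i\wedge1)$, and $E_3$ is not needed. Hence $T_n^{(b)}\lesssim\sqrt{n/I_n}$.

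For the lower bound, let $\pi$ have the single mass $\pi_1=\eta_0/\sqrt{nI_n}$. Since $\Delta_1(x_j)\to0$, we have $I_n=o(n)$. So (13) applies with $k^*=1$, and Lemma 6.3 completes the proof. ∎

## 8 Proof of Theorem 5.2

By Theorem 5.1 it suffices to estimate $\Lambda_n$. For lower bounds we use the following consequence of Cauchy–Schwarz: for $c>0$ and $e\in\mathbb R^J$,
$$\langle e,\Delta_k\rangle\ge ck\ \text{ for all }k\le k_n\quad\Longrightarrow\quad\Lambda_n\ge c^2/\|e\|^2.\tag{14}$$

### 8.1 Case (a)

Integrating the lower bound on the hazard rate shows that $\mathbb E X^2<\infty$, so $s_n\asymp1$. It also shows that for some $a\in(0,1/2)$,
$$x_j\lesssim2^{a(j-i)}x_i\qquad(1\le i\le j).\tag{15}$$
In view of (5), we must prove $\Lambda_n\gtrsim I_n$. We construct a statistic for which a batch costs at least a constant fraction of the total cost of its jobs, until the cost saturates.

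Put $\Gamma=\sqrt{nI_n}$. Markov's inequality gives $\Delta_1(x_j)\lesssim1/x_j$, so (15) gives $I_n\lesssim n/x_J^2$. Equivalently,
$$k_nI_n\lesssim\Gamma.\tag{16}$$

Fix $\gamma\in(1/2,1-a)$, and fix $j_0$ such that $g_1$ is nonincreasing on $[x_{j_0}/2,\infty)$. Let $e_j=0$ for $j<j_0$, and
$$e_j=\sum_{i=j_0}^j2^{-\gamma(j-i)}\Delta_1(x_i)+\mathbf 1\{j=J\}\sqrt{I_n/n}\qquad(j_0\le j\le J).$$
Since $\gamma>1/2$, Young's convolution inequality gives $\|e\|^2\lesssim I_n$. We also have
$$\langle e,\Delta_1\rangle\ge\sum_{j=j_0}^J2^j\Delta_1(x_j)^2\gtrsim I_n,$$
because only a fixed number of terms of $I_n$ are omitted. Finally, $e_i\le2^{\gamma(j-i)}e_j$ for $i\le j$. With (15) and $\gamma+a<1$, this gives
$$\sum_{i\le j}\frac{2^ie_i}{x_i}\lesssim\frac{2^je_j}{x_j}.\tag{17}$$

Define
$$q_j(w)=\mathbb P(x_j-w<X\le x_j),\qquad\psi(w)=\sum_{j=j_0}^J2^je_jq_j(w).$$
Then $\psi$ is nondecreasing and $\mathbb E\psi(R_k)=\langle e,\Delta_k\rangle$. Cauchy–Schwarz gives $\psi\lesssim\Gamma$. The term $j=J$ gives $\psi(w)\ge\Gamma/2$ for $w\ge x_J$. We claim that
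$$\frac{\psi(w)}w\lesssim\frac{\psi(w')}{w'}\qquad(0<w\le w'\le x_J).\tag{18}$$

For $j\ge j_0$, the ratio $q_j(w)/w$ is nondecreasing on $(0,x_j/2]$, because $g_1$ is nonincreasing on $[x_j/2,x_j]$. Also $q_j$ is nondecreasing and at most $1$. It follows that
$$\frac{q_j(w)}w\le\frac2{x_j}\quad(w>0),\qquad\frac{q_j(w)}w\le\frac{2q_j(w')}{w'}\quad(0<w\le w'<x_j).$$
The second bound handles the terms of $\psi$ with $x_j>w'$. If other terms are present, let $j'$ be the largest of their indices. By the first bound and (17), their total contribution to $\psi(w)/w$ is $\lesssim2^{j'}e_{j'}/x_{j'}$. This is $\lesssim\psi(w')/w'$, since $q_{j'}(w')\ge1/2$ and $w'\le\kappa_0x_{j'}$. This proves (18).

Consider nonnegative numbers $z_1,\dots,z_k$. If their sum is at most $x_J$, apply (18) with $w'$ equal to that sum. Otherwise use $\psi\ge\Gamma/2$ beyond $x_J$. In both cases,
$$\psi(z_1+\dots+z_k)\gtrsim\Gamma\wedge\sum_l\psi(z_l)\ge\Gamma\Big(1-\prod_le^{-\psi(z_l)/\Gamma}\Big).\tag{19}$$

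We have $\psi\lesssim\Gamma$ and $\mathbb E\psi(B_1)\ge\mathbb E\psi(R_1)\gtrsim I_n$. Hence $\mathbb E e^{-\psi(B_1)/\Gamma}\le e^{-cI_n/\Gamma}$ for some constant $c>0$. For $2\le k\le k_n$, (19) and (16) now give
$$\langle e,\Delta_k\rangle\ge\mathbb P(V\le B_k)\,\mathbb E\psi(\Sigma_{k-1})\gtrsim\Gamma\big(1-e^{-c(k-1)I_n/\Gamma}\big)\gtrsim kI_n.$$
The same bound was shown above for $k=1$. By (14), $\Lambda_n\gtrsim I_n$.

### 8.2 Case (b)

Regular variation gives $x_{j+1}/x_j\to2^{1/\alpha}$. By (4),
$$s_n^2\asymp Q:=\sum_{j\le J}2^{-j}x_j^2.$$
Set $\gamma=0$ if $\alpha<2$. If $\alpha=2$, choose $\gamma\in(0,1)$ with $\mathbb E B_1^{1+\gamma}<\infty$. The inequalities of Markov and Minkowski give
$$\Delta_k(x)\lesssim(k/x)^{1+\gamma}.\tag{20}$$
Since $2(1+\gamma)>\alpha$, the series $\sum_j2^jx_j^{-2-2\gamma}$ converges. Thus $I_n\asymp1$, and it remains to prove $\Lambda_n\asymp1/Q$.

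**Lower bound.** Take $e_j=2^{-j}x_j$, so that $\|e\|^2=Q$ and $\langle e,\Delta_k\rangle=\sum_jx_j\Delta_k(x_j)$. For $k\le k_n$ above a suitable constant, let $j\le J$ be the largest index with $x_j\le k/(2\mu_2)$. Then $x_j\gtrsim k$, by (4) if $j<J$ and by $k\le k_n$ if $j=J$. The law of large numbers gives
$$\Delta_k(x_j)\ge\tfrac12\,\mathbb P\big(R_k>k/(2\mu_2)\big)\ge\tfrac14.$$
For the finitely many smaller $k$, use the term $j=1$. Hence $\langle e,\Delta_k\rangle\gtrsim k$ for all $k\le k_n$, and (14) gives $\Lambda_n\gtrsim1/Q$.

**Upper bound.** If $\alpha<2$, the terms of $Q$ eventually grow geometrically. Then $Q\asymp k_n^2/n$, and (5) gives $\Lambda_n\lesssim1/Q$.

If $\alpha=2$, give weight $2^{-i}x_i^2/Q$ in (3) to $k=\lceil x_i\rceil$, for each $i\le J$. Call the resulting vector $d'$. Using $\Delta_k\le1$ for $i\ge j$ and (20) for $i<j$, we get
$$Qd'_j\lesssim\sum_{i\ge j}2^{-i}x_i+x_j^{-1-\gamma}\sum_{i<j}2^{-i}x_i^{2+\gamma}\lesssim2^{-j}x_j.$$
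The last step holds because the ratios of consecutive terms in the two sums tend to $2^{-1/2}<1$ and $2^{\gamma/2}>1$. Therefore $\Lambda_n\le\|d'\|^2\lesssim1/Q$. ∎

## 9 Proof of Theorem 5.4

Put
$$\gamma=\min\Big(\frac12,\frac{\mu_2}{\mu_1}\Big),\qquad h=\Big\lceil\frac{\zeta\log n}{\log(1+\rho)}\Big\rceil,\qquad n'=\lceil n\rho^h\rceil.$$
By (1),
$$(1+\rho)^h\asymp(n')^\gamma\asymp n^\zeta.\tag{21}$$
Suppose $k$ Willie jobs are present, with no Alice job ahead of any of them. By memorylessness, they all leave before the next Willie arrival with probability $(1+\rho)^{-k}$.

### 9.1 Achievability

Fix $\eta\in(0,\gamma)$ and let $q=(n')^{\gamma-1-\eta}$. In each W-BP, when the number of Willie jobs first reaches $h$, Alice inserts one job with probability $q$. By the gambler's ruin formula, level $h$ is reached with probability $(1-\rho)\rho^{h-1}/(1-\rho^h)\asymp\rho^h$.

Consider a modified system that discards her job if those $h$ jobs leave before the next Willie arrival. By (21), the real and modified systems differ with probability
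$$\lesssim n'q(1+\rho)^{-h}\asymp(n')^{-\eta}\to0.$$
In the modified system the cycles are iid, and $N$ is binomial with mean of order $(n')^{\gamma-\eta}$. The server is busy exactly when Willie has a job present, so its state tells him nothing more.

A cycle of the modified system differs from one under $H_0$ only in the job that arrives next after level $h$ is first reached, if that job belongs to the same W-BP. Its reconstructed service time has density $g_1(1+qz)$, where
$$z(x)=\frac{(g_1*g_2)(x)}{g_1(x)}-1,\qquad|z(x)|\le1+\mu_2xe^{(\mu_1-\mu_2)^+x}.$$
Choose $p$ with $1/(1-\gamma+\eta)<p<1/(1-\gamma)$. Then $1<p<2$ and $\mathbb E|z(X)|^p<\infty$. By (2), $(\sqrt{1+qz}-1)^2\le|qz|^p$. The modified system therefore has
$$T_V^2\lesssim n'q^p\to0.$$
So the throughput is $\gtrsim(n')^{\gamma-\eta}$ for every $\eta\in(0,\gamma)$. By (21), this is the required lower bound.

### 9.2 Converse

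Call slot $i$ *high* if at least $h$ Willie jobs are present just after $A_{i-1}$. Willie observes this event, and it belongs to $\mathcal F_{i-1}$. If $i_1<i_2<\cdots$ are the high slots, each $i_l-1$ is thus a stopping time. Consequently Lemma 6.1 holds along this subsequence, and the $X_{i_l}$ are iid.

Under $H_0$, the mean number of arrivals per W-BP that find at least $h-1$ jobs is $\rho^{h-1}/(1-\rho)$. So the mean number of high slots $i\le M_n$ is $O(n')$.

The argument of Section 7.1 therefore applies to the high slots alone. We replace $n$ by $n'$, replace $M_n$ by the number of high slots $i\le M_n$, and take $m$ to be a large multiple of $n'$. The resulting detector has an arbitrarily small false alarm probability. Outside an event of arbitrarily small probability, it raises an alarm unless Alice inserts $O(t_{n'})$ jobs in these slots. By Theorem 5.1, Corollary 5.3(ii) and (21), $t_{n'}\lesssim n^\zeta$.

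Willie adds two further alarms. The first is raised if the server is busy while he has no job present, which never happens under $H_0$. The second is raised if a W-BP lasts longer than $(\log n)^2$. Under $H_0$ this has probability $o(1)$, since an M/M/1 busy period has a finite exponential moment.

Until an alarm occurs, all insertions are made during W-BPs, and no Alice job is present when a W-BP starts. Suppose her first insertion in a W-BP falls in a slot that is not high. Fewer than $h$ jobs are ahead of it, and all are Willie's. Given the history, the first additional alarm is then triggered with probability at least $(1+\rho)^{-h}$.

The number of such W-BPs before an alarm is thus stochastically bounded by a geometric variable of mean $(1+\rho)^h$. Every other W-BP with an insertion, except possibly the last, contributes a job to a high slot $i\le M_n$. Hence, outside an event of arbitrarily small probability, either there is an alarm or only $O(n^\zeta)$ W-BPs contain insertions.

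Finally, a Chernoff bound shows that, with probability $1-o(1)$, any $\lceil(\log n)^3\rceil$ consecutive jobs among Alice's first $n^2$ have total size greater than $(\log n)^2$. On this event, if there is no alarm, induction over the $n$ W-BPs shows that each serves fewer than $\lceil(\log n)^3\rceil$ of her jobs. Then $N\lesssim n^\zeta(\log n)^3$. Taking the false alarm and exceptional probabilities to sum to less than $1-\epsilon-\delta$ completes the proof, as in Section 7.1. ∎

## 10 Concluding remarks

Under (C1) and (C2), adaptivity gains Alice at most a constant factor over independent batches placed in idle periods. In the cases covered by Theorem 5.2, the square root law fails for one of two reasons. Either Alice's jobs stand out in Willie's tail, or Willie's jobs are variable enough to hide whole batches.

We have not determined the leading constants in Theorem 5.1, and Theorem 5.4 identifies only the exponent, for exponential jobs. It would be interesting to sharpen both results. Preemptive disciplines such as processor sharing would need a replacement for Lemma 6.1, since one inserted job then slows several of Willie's jobs at once.

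## A Appendix: Proof of Lemma 6.1

By causality, the event that exactly $l$ Alice jobs are inserted before $A_{i-1}$ is determined by her seed, by $(A_j,X_j)_{j<i}$ and by $B_1,\dots,B_l$. Let $B'_1,B'_2,\dots$ be the sizes of her subsequent jobs. It follows that $A_i-A_{i-1}$, $X_i$ and the $B'_l$ have their original laws and are independent of each other and of $\mathcal F_{i-1}$. We condition on $\mathcal F_{i-1}$ throughout.

Run the system as if Willie sent no job after $A_{i-1}$. Let $\sigma_l\in[A_{i-1},\infty]$ be the time at which the job of size $B'_l$ starts service in this system. Then $\sigma_l$ is a function of $B'_1,\dots,B'_{l-1}$. The real system agrees with this one before $A_i$, so $L_i=\#\{l:\sigma_l<A_i\}$.

If $A_i\le D_{i-1}$, then $L_i=0$ and $W_i$ is the total size of the jobs inserted in slot $i$. Otherwise $W_i$ is Alice's unfinished work just before $A_i$. In both cases,
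$$W_i=U+\sum_{l=L_i+1}^{L_i+K_i}B'_l,\qquad U=\sum_l\mathbf 1\{\sigma_l<A_i\}\,(\sigma_l+B'_l-A_i)^+.$$
This does not involve $X_i$, which proves (a).

The event $\{L_i=l,\ K_i=k\}$ is determined by $A_i$ and $B'_1,\dots,B'_l$, since later jobs have not started before $A_i$. On this event, $B'_{l+1}+\dots+B'_{l+k}$ therefore has the law of $\Sigma_k$. This proves (b).

At most one term of $U$ is nonzero. Given $\sigma_l<A_i$, the variable $A_i-\sigma_l$ is exponential with rate $\lambda$, and $B'_l$ is independent of it with law $G_2$. Hence
$$\mathbb E\psi(W_i)\ge\mathbb E\psi(U)=\sum_l\mathbb P(\sigma_l<A_i)\,\mathbb E\psi(R_1)=\mathbb E[L_i]\,\mathbb E\psi(R_1),$$
which proves (c). ∎

## B Appendix: Proof of Lemma 6.2

Let $P^*(a,b]$ be the probability that at least one of $\Sigma_1,\dots,\Sigma_k$ lies in $(a,b]$. Let $\ell_k$ be the least multiple of $\ell$ that is at least $\ell+2k/\mu_2$, so that $\ell_k\asymp k$. We use three estimates.

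First, stop the walk when it enters $(y,y+\ell]$. Since $\sum_{i\ge0}\mathbb P(\Sigma_i\le\ell)<\infty$,
$$\sum_{i\le k}\mathbb P(y<\Sigma_i\le y+\ell)\lesssim P^*(y,y+\ell].\tag{22}$$

Second, after the walk enters $(a,b]$, its remaining steps sum to at most $2k/\mu_2$ with probability at least $1/2$, by Markov's inequality. So
$$P^*(a,b]\le2\,\mathbb P(a<\Sigma_k\le b+2k/\mu_2).\tag{23}$$

Third, for $y\ge w\ge0$,
$$\mathbb P(y<\Sigma_k\le y+\ell_k)\le\kappa\,P^*(w,w+\ell_k].\tag{24}$$
To prove this, split the event on the left according to the index $i$ with $\Sigma_{i-1}\le w<\Sigma_i$. Condition on all steps other than $B_i$, and put $z=w-\Sigma_{i-1}\ge0$. The step $B_i$ must exceed $z$ and lie in a given half-open interval of length $\ell_k$. By (C2), this has probability at most $\kappa\,\mathbb P(z<B_i\le z+\ell_k)$. Taking expectations and summing over $i$ gives (24).

Apply (22), (23), (24) and (23), in that order, to obtain
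$$u_k(w)\lesssim\frac1k\,\mathbb P(w<\Sigma_k\le w+2\ell_k).$$
Integrating over $w>x$ gives
$$\int_x^\infty u_k\lesssim\frac1k\,\mathbb E\big[(\Sigma_k-x)^+\wedge2\ell_k\big]\lesssim\mathbb E\big[(\Sigma_k-x)^+\wedge1\big]\lesssim\mathbb E\big[1-e^{-\lambda(\Sigma_k-x)^+}\big].$$
The last expression equals $\mathbb P(R_k>x)$. ∎

## C Appendix: Proof of Corollary 5.3

Theorem 5.2 applies in all four parts. Put
$$F(x)=\mathbb P(X+R_1>x)=\bar G_1(x)+\Delta_1(x).$$
Since $\sum_j2^j\bar G_1(x_j)^2\le1\lesssim I_n$, we have
$$I_n\asymp\sum_{j\le J}2^jF(x_j)^2.$$
We also have
$$\bar G_2(x+1)\lesssim F(x)\le\mathbb P(X+B_1>x)\le\bar G_1(x/2)+\bar G_2(x/2).\tag{25}$$

**(i)** Here $x_j\asymp2^{j/\alpha}$, and $F(x)\asymp x^{-\min(\alpha,\beta)}$ by (25) and $F\ge\bar G_1$. So $I_n$ has order $1$, $\log n$ or $n^{1-2\beta/\alpha}$, according as $\alpha$ is below, equal to or above $2\beta$. Likewise $s_n^2$ has order $n^{2/\alpha-1}$, $\log n$ or $1$, according as $\alpha$ is below, equal to or above $2$.

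**(ii)** If $\nu_2\ge\nu_1$, a Chernoff bound gives $F(x)\lesssim e^{-3\nu_1x/4}$, so $I_n\asymp1$.

If $\nu_2<\nu_1$, then for large $x$,
$$F(x)\le\mathbb E\bar G_2(x-X)\lesssim x^{a_2-1}e^{-\nu_2x}\,\mathbb E\big[(1+X)^{|a_2-1|}e^{\nu_2X}\big].$$
The expectation is finite, so $F\asymp\bar G_2$ by (25). Since $x_j\asymp j$ and $e^{-\nu_1x_j}\asymp2^{-j}j^{1-a_1}$,
$$2^jF(x_j)^2\asymp2^{j(1-2\nu_2/\nu_1)}\,j^{\,2a_2-2-2(a_1-1)\nu_2/\nu_1}.$$
Summing over $j\le J$ gives the five cases.

**(iii)** Rescale time so that $\bar G_1(x)=e^{-x^p}$. Then
$$F(x)\ge\mathbb P(V\le1)\,\bar G_1((x+1)/2)^2.$$
In the other direction, $X+B_1>x$ implies $X^p+B_1^p>2^{1-p}x^p$, and $X^p+B_1^p$ is a sum of two independent unit exponentials. Hence $F(x_j)=2^{-j(2^{1-p}+o(1))}$, and $I_n=n^{\max(0,\,1-2^{2-p})+o(1)}$.

**(iv)** Here $x_j\asymp j$, and $F(x_j)\asymp j^{-\beta}$ by (25). Thus $I_n\asymp n(\log n)^{-2\beta}$. ∎
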